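# Splines and Rational Functions under Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

Rational functions and splines with free knots have the same approximation classes. This equivalence is shown to fail in both directions under composition. Two rational layers can be better by a power of $n$ than any fixed number of spline layers, and two spline layers can be better than three rational layers. The degree of approximation in probability of Hölder classes of order $\alpha<1$ is also determined at every fixed depth. For one, two, three, and four or more rational layers of degree $n$ it is respectively $n^{-\alpha}$, $n^{-\alpha}$, $(n\sqrt{\log n})^{-\alpha}$ and $(n\log n)^{-\alpha}$. Splines reach the last order with two layers.

## 1 INTRODUCTION

Williamson and Bartlett [14] took compositions of rational functions as a model of networks with several hidden layers. The model is plausible because a piecewise linear network with one input and one hidden layer is a spline, and splines approximate as well as rational functions do. Does that equivalence survive composition? The question does not appear to have been raised. It is answered here in the negative, and the value of each additional layer is measured in the metrics appropriate to regression. Theorem 3.1 shows that on Hölder classes it takes exactly four rational layers to match two spline layers. Theorem 4.1 shows that both implications of the equivalence fail.

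## 2 ONE LAYER AND SEVERAL

Fix $d\ge1$. A *spline* is a piecewise polynomial of degree at most $d$ on $\mathbb R$, not necessarily continuous. Let $\mathcal S_n^L$ be the set of compositions of $L$ splines with at most $n$ free knots each. Let $\mathcal R_n^L$ be the set of compositions of $L$ real rational functions of degree at most $n$. Write $S_n^L(f)_p$ and $R_n^L(f)_p$ for the errors of best approximation from these sets in $L_p[0,1]$. For one layer, work of Pekarskii and Petrushev gives the following; see [4] for a recent discussion.

**Theorem 2.1 ([7, chapter 8])** *For $1<p<\infty$ and $0<\alpha<d+1$, the conditions $R^1_n(f)_p=O(n^{-\alpha})$ and $S^1_n(f)_p=O(n^{-\alpha})$ are equivalent.*

For two rational layers, a lower bound of order $(n\log n)^{-\alpha}$ for uniform approximation of functions of smoothness $\alpha$ was deduced in [14] from a theorem of Vitushkin. Counting sign patterns gives the same bound at any fixed depth, and in $L_p$ [5, 13]. It does not distinguish two layers from four. Upper bounds for composite approximants of particular functions, such as roots and $|x|$, appear in [3, 16].

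More is known about networks that pass several numbers from layer to layer. Under boundedness assumptions, rational and piecewise linear networks emulate one another at polylogarithmic cost [1, 12]; see also [11]. Yarotsky [15], following Shannon [8], gained a logarithm by storing short pieces of the target in a dictionary, and sharp rates containing such a logarithm are given in [9]. Our upper bounds use this dictionary idea, but only one number may pass between layers.

We use two rational approximants. Newman [6] showed that degree $q\ge5$ suffices to approximate $|t|$ on $[-1,1]$ within $3e^{-\sqrt q}$. A variant of his product gives a step function. For $0<\eta<1$ and an integer $J\ge1$ put

$$(2.1)\qquad \chi(t):=\frac{\Pi(t)^2}{\Pi(t)^2+\Pi(-t)^2},\qquad \Pi(t):=\prod_{l=0}^{q}(t+2^{-l})^J,\qquad q:=\lceil\log_2(1/\eta)\rceil .$$

Then $0\le\chi\le1$, $\chi(t)+\chi(-t)=1$ and $\deg\chi=O(Jq)$. On $[\eta,1]$ we have $|\Pi(-t)/\Pi(t)|\le3^{-J}$, so $\chi\ge1-9^{-J}$ there.

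Throughout, $c$ and $C$ are positive constants which may change from line to line.

## 3 DEGREE OF APPROXIMATION AT EACH DEPTH

Let $\mathbb F_\alpha$ be the set of $f\colon[0,1]\to[-1,1]$ with $|f(x)-f(y)|\le|x-y|^\alpha$. For a probability measure $\mu$ on $[0,1]$ we measure an error $g$ either in $L_{p,\mu}$ or in probability, by

$$[g]_{\delta,\mu}:=\inf\{\varepsilon:\mu(|g|>\varepsilon)\le\delta\}.$$

The corresponding degrees of approximation by a class $\mathcal A$ are

$$\sigma_p(\mathcal A):=\sup_\mu\sup_{f\in\mathbb F_\alpha}\inf_{\psi\in\mathcal A}\|f-\psi\|_{L_{p,\mu}},\qquad \tilde\sigma_\delta(\mathcal A):=\sup_\mu\sup_{f\in\mathbb F_\alpha}\inf_{\psi\in\mathcal A}[f-\psi]_{\delta,\mu}.$$

**Theorem 3.1** *Fix $0<\alpha<1$, $0<\delta<1$, $0<p<\infty$ and $L$. Put $\lambda_1=\lambda_2:=1$, $\lambda_3:=\sqrt{\log n}$, and $\lambda_L:=\log n$ for $L\ge4$. Then as $n\to\infty$*

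$$(3.1)\qquad \tilde\sigma_\delta(\mathcal R_n^L)\asymp(n\lambda_L)^{-\alpha}\quad(L\ge1),\qquad \tilde\sigma_\delta(\mathcal S_n^L)\asymp(n\log n)^{-\alpha}\quad(L\ge2).$$

*The same orders hold for $\sigma_p$, except possibly for three rational layers, where*

$$(3.2)\qquad c\left(n\sqrt{\log n}\right)^{-\alpha}\le\sigma_p(\mathcal R_n^3)\le C\left(n\sqrt{\log n/\log\log n}\right)^{-\alpha}.$$

*All the lower bounds hold when $\mu$ is Lebesgue measure.*

Thus the logarithm in the bound of [14] is not attained by two rational layers, even in probability, but it is attained by four. The square root arises because a dictionary address has about $\log n$ bits, and two inner layers can share the cost of producing it as a product of their degrees.

### 3.1 PROOF OF THE UPPER BOUNDS

For one or two rational layers Jackson's theorem suffices. In the other cases the last layer holds a dictionary and the earlier layers look up its entries.

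Let $m$ be large, $k:=\lfloor\frac14(1-\alpha)\log m\rfloor$ and $\varepsilon:=(\pi/(mk))^\alpha$. Put $\eta:=\delta/4$ when bounding $\tilde\sigma_\delta$, and $\eta:=k^{-p}$ when bounding $\sigma_p$. Use the variable $s:=s_0+mx/2$ for splines and $s:=s_0+(2m/\pi)\arctan x$ for rational functions. Regard $f$ as a function of $s$, extended by constants. Changing $s$ by $1/k$ changes $f$ by at most $\varepsilon$.

Call $x$ *interior* if the fractional part of $s$ lies in $[\eta,1-\eta]$. By averaging, choose $s_0\in[0,1)$ so that the other points have $\mu$-measure at most $2\eta$.

**The dictionary.** Put $u_j:=\eta+j(1-2\eta)/k$. For $0\le i\le m$, the $i$th *profile* is the vector $(f(i+u_j))_{j=0}^k$ rounded to multiples of $\varepsilon$. Successive entries differ by at most $2\varepsilon$, so at most $5^k\le m^{(1-\alpha)/2}$ distinct profiles share a first entry. Give the distinct profiles $P$ distinct *addresses*

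$$a(P)\in P(0)+\varepsilon5^{-k}\{0,\dots,5^k-1\},$$

and let $a_i$ be the address of the $i$th profile. Given numbers $-\varepsilon/m=e_{-1}<e_0<\dots<e_{k+1}=\varepsilon/m$, call $g$ a *router* if $|g-f|\le Ck\varepsilon$ on $[0,1]$ and

$$(3.3)\qquad a_i+e_{j-1}\le g\le a_i+e_{j+2}\quad\text{when } s\in[i+u_j,i+u_{j+1}],\ 0\le j<k .$$

Let $\Phi$ be the continuous piecewise linear function with knots $a(P)+e_j$ and values $P(j)$ there, where $P(-1):=P(0)$ and $P(k+1):=P(k)$. Give its unbounded pieces slope 1. It has $O(k^2m^{(1+\alpha)/2})$ knots, and $|\Phi(t)-t|\le Ck\varepsilon$ for all $t$.

For a router $g$, the error $|\Phi\circ g-f|$ is at most $C\varepsilon$ at interior points and $Ck\varepsilon$ elsewhere. By the choice of $\eta$ it is $O(\varepsilon)$ in the required sense.

**Two spline layers.** Take $e_j:=\varepsilon u_j/m$ for $0\le j\le k$. Let $g:=a_i+\varepsilon(s-i)/m$ for $s\in[i+\eta,i+1-\eta]$ and interpolate linearly. This router has $O(m)$ knots, which proves the spline bound.

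**Rational routers.** Call $w\colon[0,1]\to(0,\infty)$ a *clock* if there are $T\le(\log m)^C$ and $2\log m\le v_0<\dots<v_k\le T-2\log m$, with $v_{j+1}-v_j\ge2$, such that $|\log w-Ts|\le T$ everywhere and

$$v_j-1\le\log w-iT\le v_{j+1}+1\quad\text{when }s\in[i+u_j,i+u_{j+1}].$$

With $w_l:=we^{-lT}$, define a rational function of degree $O(m)$ by

$$r(w):=a_0+\sum_{l=1}^m(a_l-a_{l-1})\frac{w_l^2}{1+w_l^2}+\varepsilon\sum_{l=0}^{m+1}\frac{w_l(1-w_l)}{(1+w_l)^3}.$$

Suppose $\log w=iT+v$ with $0\le i\le m$ and $0\le v\le T$. Expand the terms with $l\le i$ in $1/w_l$ and the others in $w_l$. Since $|a_l-a_{l-1}|\le Ck\varepsilon$,

$$(3.4)\qquad r(w)=a_i+\varepsilon\varsigma(v)+O\big(k\varepsilon\,\varsigma'(v)^2\big),\qquad\varsigma(v):=e^{v-T}-e^{-v}.$$

For $w<1$ we have $r(w)=a_0+O(k\varepsilon)$. Thus a clock satisfies $|r\circ w-f|\le Ck\varepsilon$. At interior points $\varsigma'(v)=O(m^{-2})$, so (3.4) puts $r(w)-a_i$ between $\varepsilon\varsigma(v-1)$ and $\varepsilon\varsigma(v+1)$. Hence $r\circ w$ is a router for $e_j:=\varepsilon\varsigma(v_j)$, $0\le j\le k$.

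The knots of $\Phi$ are now at least $\varepsilon e^{-T}$ apart. So $\Phi$ is an affine function plus terms $c_l|t-t_l|$ with $|c_l|\le e^{2T}$. Apply Newman's approximant of degree $CT^2$ to each term. This gives a rational $\phi$ within $\varepsilon$ of $\Phi$ on $[-2,2]$, of degree at most $m$. It remains to construct clocks.

**Four rational layers.** For $J\ge1$ the function $e^{Js(x)}$ is holomorphic and bounded by $e^{CJm}$ on $|x-\frac12|\le1$. It therefore has a Taylor polynomial $\mathcal E_J$ of degree $O(Jm)$ with relative error at most $e^{-Jm}$ on $[0,1]$. With $T:=\lceil2\eta^{-1}\log m\rceil$ and $v_j:=Tu_j$, the function $\mathcal E_1^T$ is a clock. The four layers $\mathcal E_1$, $y\mapsto y^T$, $r$ and $\phi$ have degree $O(m)$, as required.

**Three rational layers.** Take $q$ and $\chi$ from (2.1), with $J:=\lceil2\sqrt{(\log m)/q}\,\rceil$, and put $J':=\lceil2\sqrt{q\log m}\,\rceil$. Both $\sin\pi s$ and $\cos\pi s$ are rational in $x$ of degree at most $2m$. Hence

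$$\rho:=e^{-J/2}\,\mathcal E_{4J}\left[\chi(\sin\pi s)(2+\cos\pi s)^J+\chi(-\sin\pi s)(2-\cos\pi s)^J\right]$$

has degree $O(mJq)$. Everywhere $|\log\rho-4Js|\le J$, and at an interior point $s=i+u$,

$$\log\rho=J(4i+\varphi(u))+O(3^{-J}),\qquad\varphi(u):=4u+\log(2+\cos\pi u)-\tfrac12 .$$

On $[0,1]$ we have $\frac12\le\varphi\le\frac72$ and $\varphi'\ge\frac12$. Also $JJ'\ge4\log m$ and $J'3^{-J}\to0$. So $\rho^{J'}$ is a clock, with $T:=4JJ'$ and $v_j:=JJ'\varphi(u_j)$.

The three layers $\rho$, $y\mapsto r(y^{J'})$ and $\phi$ have degree at most $n\asymp m\sqrt{q\log m}$. Thus $mk\asymp n\sqrt{(\log n)/q}$. Here $q$ is constant for $\tilde\sigma_\delta$ and of order $\log\log n$ for $\sigma_p$. ∎

### 3.2 REDUCTION OF THE LOWER BOUNDS TO COUNTING

**Definition 3.2** *Fix $0<\kappa<1$ and divide $[0,1]$ into $N$ equal cells $I_1,\dots,I_N$. A function $\psi$ spells the word $b\in\{1,\dots,B\}^N$ if there is a set $E$ of measure at least $\kappa$ such that $|\psi-b_k|<\frac12$ on $E\cap I_k$ for every $k$.*

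**Proposition 3.3** *For each $L\ge2$ there are integers $A,B$ such that, for all large $n$, some word of length $N=An\lceil\lambda_L\rceil$ is spelled by no member of $\mathcal R_n^L$. The same holds for $\mathcal S_n^L$ with $N=An\lceil\log n\rceil$.*

This gives the lower bounds in theorem 3.1. Take $\kappa=(1-\delta)/2$, and a smooth $\beta$ supported in $[0,1]$ which equals 1 on a set of measure $1-\kappa$. For small $c$ the function $f:=cN^{-\alpha}\sum_k b_k\beta(Nx-k+1)$ lies in $\mathbb F_\alpha$. If $[f-\psi]_{\delta,\mu}<cN^{-\alpha}/2$ for Lebesgue measure, then $N^\alpha\psi/c$ spells $b$. Finally, $\mathcal R^1_n\subset\mathcal R_n^2$ and $\sigma_p\ge\delta^{1/p}\tilde\sigma_\delta$.

To prove the proposition we suppose that every word is spelled, fix $\psi$ and $E$ for each, and count. From now on $c$ and $C$ do not depend on $A$ or $B$. A constant $\psi$ can be perturbed, so we may assume that all rational layers are nonconstant and that no pole is met on $E$.

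The cases $N=An\lceil\log n\rceil$ are standard. By averaging, there is a $\xi\in[0,1)$ such that, for a fraction $\kappa/2$ of the words, at least $\kappa N/2$ of the points $(k-1+\xi)/N$ lie in $E$. The letters at these points are determined by the signs of at most $BNn^C$ polynomials, of degree at most $n^C$, in the $O(n)$ parameters of $\psi$. (For splines, list all $(n+1)^L$ choices of pieces.)

By Warren's theorem [13], $h\ge\nu$ polynomials of degree $D$ in $\nu$ variables have at most $(CDh/\nu)^\nu$ sign patterns. Hence

$$cB^N\le2^N(BN)^{Cn}B^{(1-\kappa/2)N}.$$

This is false when $B^{\kappa/2}\ge8$, $A$ is large and $n\to\infty$.

For two and three rational layers we need different counts.

**Lemma 3.4** *(a) Suppose a fixed rule predicts each term $j_k$ of an integer sequence by a number $\hat\jmath_k$ depending on the earlier terms. At most $2^Ne^{2H}$ sequences of a given length at most $N$ satisfy $\sum_k\log(2+|j_k-\hat\jmath_k|)\le H$.*

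*(b) Let a vector $(t_k)$ with at most $N$ entries range over an affine space of dimension $\nu$, and let $\phi$ range over $\mathcal R_n^1$. At most $N^{2\nu}2^NB^{Bn+1}$ words satisfy $|\phi(t_k)-b_k|<\frac12$ for all $k$.*

**Proof** For (a), note that $\sum_j(2+|j-\hat\jmath|)^{-2}\le2$. The weights $\prod_k(2+|j_k-\hat\jmath_k|)^{-2}$ therefore sum to at most $2^N$, and each sequence counted has weight at least $e^{-2H}$.

For (b), the hyperplanes $t_k=t_l$ allow at most $N^{2\nu}$ orderings of the $t_k$, ties included. Read in increasing order of $t_k$, the letters change at most $Bn$ times, since each change requires $\phi$ to take one of the values $\frac32,\dots,B-\frac12,\infty$. ∎

### 3.3 TWO LAYERS

A monic polynomial of degree $q$ reaches modulus at least $(l/4)^q$ on any interval of length $l$. This gives the classical *circle estimate*: given $q$ complex points and a centre, any interval of radii of length $l$ contains one for which the product of the distances to the points is at least $(l/4)^q$ on the whole circle.

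The next lemma says that a rational function, unlike a spline, cannot make many long jumps.

**Lemma 3.5** *Let $\rho\in\mathcal R_n^1$ be nonconstant and let $\Lambda>0$. There is a set $G\subset\mathbb R$, whose complement has measure at most $Cn/\Lambda$, such that for distinct $x,x'\in G$*

$$(3.5)\qquad \tfrac12\le\rho'(t)/\rho'(x)\le2\quad\text{for real }t\text{ with }|t-x|\le1/(12\Lambda),$$

$$(3.6)\qquad |\rho'(x')|+\left|\frac{\rho(x')-\rho(x)}{x'-x}\right|\le Ce^{C\Lambda|x'-x|}\,|\rho'(x)| .$$

**Proof** Write $\rho'$ in lowest terms as a constant times $\prod_j(z-z_j)^{\epsilon_j}$, with $\epsilon_j=\pm1$ and at most $4n$ factors. Let $G$ consist of those $x$ such that for all $r>0$

$$(3.7)\qquad\#\{j:|z_j-x|\le r\}\le\Lambda r,\qquad\Big|\sum_{|z_j-x|>r}\frac{\epsilon_j}{x-z_j}\Big|\le4\Lambda .$$

By the Hardy–Littlewood maximal theorem, the first condition fails on a set of measure at most $Cn/\Lambda$. Where it holds, integration by parts gives

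$$(3.8)\qquad\sum_{|z_j-x|>r}|x-z_j|^{-2}\le\frac{2\Lambda}r,\qquad\sum_{|z_j-x|\le r}\log\frac r{|x-z_j|}\le\Lambda r .$$

The sum in (3.7) is real. By (3.8) it is within $3\Lambda$ of $\operatorname{Re}\sum_j\epsilon_j/(x+ir-z_j^*)$, where $z_j^*:=\operatorname{Re}z_j-i|\operatorname{Im}z_j|$. This is the conjugate Poisson integral of a measure of total variation $O(n)$. By the weak type inequality [2, chapter III], the supremum over $r$ of its modulus exceeds $\Lambda$ on a set of measure at most $Cn/\Lambda$. This bounds the complement of $G$.

For $x\in G$ write $\rho'=F\Pi_+/\Pi_-$, where $\Pi_\pm$ is the product of the factors $(z-z_j)/r$ with $|z_j-x|\le r$ and $\epsilon_j=\pm1$. By (3.7) and (3.8), $|F'/F|\le6\Lambda$ on $|z-x|\le r/2$. For $r=1/(6\Lambda)$ both products are empty, and (3.5) follows.

Now take $r=8|x'-x|$. Then $|\Pi_\pm|\le2^{\Lambda r}$ on the disc, and $|\Pi_\pm|\ge e^{-\Lambda r}$ at $x$ and $x'$ by (3.8). This bounds $\rho'(x')$. On some circle about $x$ with radius in $[r/4,r/2]$ we have $|\Pi_-|\ge16^{-\Lambda r}$. There $\rho$ stays within $Cre^{C\Lambda r}|\rho'(x)|$ of a constant $\rho_0$. The function $(\rho-\rho_0)\Pi_-$ is holomorphic inside the circle. The maximum principle, applied at $x$ and $x'$, completes the proof of (3.6). ∎

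**Coding the first layer.** Let $\rho_1$ be the first layer of $\psi$. Apply the lemma with $\Lambda=Cn$ so large that $|E\cap G|\ge\kappa/2$, and assume $N\ge An\ge12\Lambda$.

At least $\kappa N/4$ indices $k$ satisfy $|E\cap G\cap I_k|\ge\kappa/(4N)$; only these are used below. For each, choose $x_k\in G\cap I_k$ and the integer $s_k$ with $4\le2^{s_k}N/|\rho_1'(x_k)|<8$. By (3.5), the set

$$E_k:=\rho_1(E\cap I_k)$$

has diameter less than $2^{s_k}$ and measure at least $c2^{s_k}$. Absorbing an affine map into the next layer, assume that $\rho_1=0$ and $\rho_1'=N$ at the first $x_k$.

Suppose that $\xi\in[0,1)$ and that for $k$ in some set $S$ there are points

$$(3.9)\qquad y_k=2^{s_k}(j_k+\xi)\in E_k,\qquad j_k\in\mathbb Z .$$

For consecutive $k<l$ in $S$, (3.6) gives $|s_l-s_k|\le C(l-k)$ and $|j_l-2^{s_k-s_l}j_k|\le e^{C(l-k)}$. The first index has $|s_k|\le CN$ and $|j_k|\le e^{CN}$. By lemma 3.4(a), the data $(S,(s_k,j_k)_{k\in S})$ take at most $e^{CN}$ values in all.

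**Proof of proposition 3.3 for $L=2$** If $\xi$ is uniformly distributed, the lattice $2^{s_k}(\mathbb Z+\xi)$ meets $E_k$ with probability at least $c$. So for each word some $\xi$ gives $|S|\ge cN$. Given the data, the vector $(y_k)$ lies on a known line. Lemma 3.4(b) yields

$$B^N\le e^{CN}B^{Bn+1}B^{(1-c)N}.$$

With $N=An$ this is false if first $B$ and then $A$ is taken large. ∎

### 3.4 THREE LAYERS

The middle layer can stretch enormously, as $y\mapsto y^n$ does. We isolate the stretching in a factor with few parameters. The device resembles the atomization of Riesz measures in function theory [17].

**Lemma 3.6** *Let $P$ be a real polynomial of degree $D$ with zeros $z_j$, and let $K\ge1$. There are at most $D/K$ real numbers $a$, not necessarily distinct, with the following property. If $I=[y-2r,y+2r]$ contains none of them, then at most $2K$ zeros satisfy $|z_j-y|\le2r$, and*

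$$\Big|\sum_{|z_j-y|>2r}\frac1{z-z_j}-\sum_a\frac K{z-a}\Big|\le\frac{CK}r\qquad(|z-y|\le r).$$

**Proof** Let $\omega_\zeta$ be harmonic measure on $\mathbb R$ seen from $\zeta$, a point mass if $\zeta$ is real. Let $F$ be the distribution function of $\omega:=\sum_j\omega_{z_j}$. Take the points $a$ at which $F$ first reaches each of $K,2K,\dots$ less than $D$. Then $F_0(t):=F(t)-K\#\{a\le t\}$ lies in $[0,K]$, so $\omega(I)\le K$. Since $\omega_\zeta(I)\ge\frac12$ for $|\zeta-y|\le2r$, there are at most $2K$ near zeros.

Integration by parts gives $|\int_{\mathbb R\setminus I}(z-t)^{-1}dF_0(t)|\le CK/r$. The near zeros contribute at most $2K/r$ to this integral. For the far zeros, consider

$$H(\zeta):=\frac12\Big(\frac1{z-\zeta}+\frac1{z-\bar\zeta}\Big)-\int_{\mathbb R\setminus I}\frac{d\omega_\zeta(t)}{z-t}.$$

In either half-plane, outside the disc $|\zeta-y|\le2r$, this function is harmonic, is bounded by $2/r$, and vanishes on the real boundary. The maximum principle gives $|H(\zeta)|\le4\omega_\zeta(I)/r$. Sum over the far zeros, which are symmetric under conjugation. ∎

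Let $\ell\colon\mathbb R\to(0,\infty)$ have Lipschitz constant 1, and write $|X|_\ell:=\int_Xdy/\ell(y)$.

**Lemma 3.7** *Let $\rho\in\mathcal R_n^1$ be nonconstant and let $1\le K\le n$ be an integer. There are a product $V(z)=\prod_a(z-a)^{\pm1}$ over at most $4n/K$ real points, at most $Cn/K$ disjoint oriented intervals called runs, and a set $X$ with $|X|_\ell\le Cn$ which contains every point outside the runs, such that the following hold. Put*

$$R:=V'/V,\qquad U:=\rho'/V^K,\qquad h:=\min(c_1\ell,1/|R|),\qquad\tau:=h|\rho'|/K,$$

*where $c_1$ is an absolute constant.*

*(a) If $y$ lies in a run, then $|y-a|>\ell(y)/2$ for every $a$.*

*(b) If $y\notin X$, then $c\le\rho'(t)/\rho'(y)\le C$ for real $t$ with $|t-y|\le h(y)/K$.*

*(c) If $y,y'\notin X$, $y$ precedes $y'$ in a run, and $\Delta:=1+K|[y,y']|_\ell$, then*

$$\big|\log|U(y')/U(y)|\big|\le C\Delta,\qquad|\rho(y')-\rho(y)|+\tau(y)\le e^{C\Delta}\tau(y').$$

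**Proof** Apply lemma 3.6 to the numerator and denominator of $\rho'$, and give the resulting points exponents $+1$ and $-1$ in $V$. Let $\Sigma$ consist of these points and the complex solutions of $R=0$, $W=0$ and $W=1$, where $W:=(1/R)'$. Omit any equation that holds identically. If $R\equiv0$, ignore $W$. Then $\#\Sigma\le Cn/K$.

The *shadow* of $z$ is $\{y:|y-\operatorname{Re}z|\le\ell(y)/2\}$, an interval of $\ell$-length at most 3. The runs are the components left after removing the shadows of $\Sigma$. On each run $|V|$ is monotone, and we orient the run so that $|V|$ is nondecreasing. Let $X$ be the union of the shadows of $\Sigma$ and of the zeros and poles $z_j$ of $\rho'$. This gives the size bounds and (a).

We claim that

$$(3.10)\qquad h\text{ is }\tfrac18\text{-Lipschitz on each run, and there }|R(z)|\le2/h(y)\text{ for }|z-y|\le h(y).$$

This is clear if $R\equiv0$. Otherwise $W$ is holomorphic on $|z-y|<\ell(y)/2$, and is constant or omits 0 and 1. By Montel's theorem there is an absolute $c_0\le\frac14$ such that on $|z-y|<c_0\ell(y)$ either $|W|\le\frac18$ throughout or $|W|\ge\frac1{16}$ throughout. Put $c_1:=c_0/64$.

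In the first case $1/R$ is $\frac18$-Lipschitz on the disc, which gives (3.10) near $y$. In the second, steepest descent lowers $|1/R|$ at rate at least $\frac1{16}$, and $1/R$ has no zero in the disc. Hence $|1/R|\ge2c_1\ell(y)$ on the disc of half the radius. Then $h=c_1\ell$ near $y$, and (3.10) again follows.

For $t$ in a run, lemma 3.6 with $r=\ell(t)/4$ gives

$$(3.11)\qquad U(z)=U_t(z)\prod_{|z_j-t|\le\ell(t)/2}\Big(\frac{z-z_j}{\ell(t)}\Big)^{\pm1},\qquad\Big|\frac{U_t'(z)}{U_t(z)}\Big|\le\frac{CK}{\ell(t)}\ \text{ for }|z-t|\le\frac{\ell(t)}4 .$$

There are at most $2K$ factors of each sign, and none if $t\notin X$. So for $y\notin X$ we have $|\rho''/\rho'|\le CK/h(y)$ within distance $h(y)$ of $y$. This proves (b).

For (c), assume by reflection that $y<y'$. For $t\in[y,y']$ put $H(t):=\int_t^{y'}du/h(u)$. Since $R\ge1/h-1/(c_1\ell)$ on the run and $h$ is $\frac18$-Lipschitz,

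$$(3.12)\qquad|V(t)|^K\le e^{C\Delta-KH(t)}|V(y')|^K,\qquad h(t)\le e^{H(t)/8}h(y').$$

The bound on $\tau(y)$ therefore follows from the bound on $U$.

Put $y'':=y'-\ell(y')/8$. On $[\max(y,y''),y']$ we have $|U'/U|\le CK/\ell$, so $|\rho'|\le e^{C\Delta-KH}|\rho'(y')|$. Changing the variable to $H$ shows that $\int e^{-KH}dt\le2h(y')/K$. Thus $\rho$ varies by at most $e^{C\Delta}\tau(y')$ on this interval. This proves (c) when $y\ge y''$.

Suppose $y<y''$, so that $K\le9\Delta$. Put $\beta(t):=\log|U_t(t)|$. If $t,t'$ lie in the run and $|t-t'|\le\ell(t)/8$, then by (3.11) both $\beta(t)$ and $\beta(t')$ are within $CK$ of the mean of $\log|U|$ over $[t'-\ell(t)/8,t'+\ell(t)/8]$. A chain of such steps gives $|\beta(t)-\beta(y')|\le C\Delta$ on $[y,y']$. Taking $t=y$ proves the bound on $U$.

It remains to pass from $y$ to $y''$ while avoiding poles. For $t\in[y,y'']$ we have $\ell(t)\le9(y'-t)$ and $H(t)\ge8\log(1+(y'-t)/(8h(t)))$. Hence $\ell(t)/h(t)\le72e^{H(t)/8}$. By the circle estimate and (3.10)–(3.12), there is a circle $\Gamma_t$ about $t$, with radius in $[\frac34h(t),h(t)]$, on which

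$$|\rho'|\le e^{CK+\beta(t)}|V(t)|^K\Big(\frac{16\ell(t)}{h(t)}\Big)^{2K}\le e^{C\Delta-3KH(t)/4}|\rho'(y')| .$$

So $\rho$ varies by at most $e^{C\Delta-H(t)/2}\tau(y')$ on $\Gamma_t$. For $t=y$ the same holds on the enclosed disc.

Start from $t_0:=y$, and let $t_{i+1}$ be the rightmost point of $\Gamma_{t_i}$. Stop at the first point beyond $y''$; it is less than $y'$ because $h(t)\le9c_1(y'-t)$. Each radius is at most $\frac32$ times the previous one, so consecutive circles meet. Also $H(t_i)-H(t_{i+1})\ge\frac23$. Summing a geometric series proves (c). ∎

**Proof of proposition 3.3 for $L=3$** Put $K:=\lceil\sqrt{\log n}\,\rceil$, $m:=An$ and $N=mK$. Let $\psi=\phi\circ\rho\circ\rho_1$, and define $x_k,s_k,E_k$ as in section 3.3.

*Step 1: a length scale.* Group the cells into $m$ blocks of $K$. From each block containing some $x_k$ choose one, and form the point $\rho_1(x_k)+i|\rho_1'(x_k)|/m$ of the upper half-plane. Call these points $\zeta_1,\zeta_2,\dots$ in order. By (3.6), the hyperbolic distances between consecutive points sum to at most $Cm$.

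Put $\ell(y):=\min_j|y-\zeta_j|$, and let $Y$ be the convex hull of the $E_k$. Then

$$(3.13)\qquad\ell\le CK2^{s_k}\ \text{ on }E_k,\qquad|Y|_\ell\le Cm .$$

The first bound follows from (3.5). For the second, the identity $\int_{\mathbb R}|y-\zeta|^{-2}dy=\pi/\operatorname{Im}\zeta$ shows that the $L_1$ distance between $|y-\zeta|^{-1}$ and $|y-\zeta'|^{-1}$ is at most $\pi$ times the hyperbolic distance from $\zeta$ to $\zeta'$. Hence $|Y|_\ell\le\int_Y|y-\zeta_1|^{-1}dy+Cm$. The integral is at most $Cm$, since $Y$ lies within $e^{Cm}\operatorname{Im}\zeta_1$ of $\zeta_1$. Apply lemma 3.7 to $\rho$, $\ell$ and $K$.

*Step 2: sampling after the first layer.* Call $y\in E_k\setminus X$ *poor* if

$$\big|E_k\cap[y-h(y)/K,\,y+h(y)/K]\big|<c_2h(y)/K .$$

By (3.13), these intervals all lie in one interval of length $C2^{s_k}$. By the Besicovitch covering lemma the poor points have measure at most $Cc_22^{s_k}$. Fix $c_2$ so that this is at most $|E_k|/2$.

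For uniformly distributed $\xi$, let $S$ be the set of $k$ for which (3.9) has a solution $y_k$ that is not poor. Then $|S|\ge cN$ with probability at least $c$. By (3.13), the expected number of *distinct* $y_k$ in $X$ is at most

$$\int_X\ \sum_{s:\ CK2^s\ge\ell(y)}2^{-s}\,dy\le CK|X|_\ell\le CN/A .$$

By Markov's inequality and averaging over words, there is one $\xi$ such that a fraction $c$ of all words have both $|S|\ge cN$ and at most $CN/A$ distinct $y_k$ in $X$. Fix this $\xi$ and count these words.

There are $e^{CN}$ choices for the data of (3.9) and the set $S':=\{k\in S:y_k\notin X\}$. Fix them, so that the points $y_k$ are known. Equal points carry equal letters. Thus if $|S'|\le|S|/2$, there are at most $B^{(1-c)N+CN/A}$ words. Assume from now on that $|S'|>|S|/2$.

*Step 3: sampling after the second layer.* List $S'$ run by run, following the orientations. Since the $y_k$ are known, there are at most $4^N$ possibilities for the division into runs and their orientations. In each run let $\theta$ and $\theta'$ be the values of $\rho$ and $\tau$ at the first listed point, and put $s_k':=\lfloor\log_2(\tau(y_k)/\theta')\rfloor$.

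By lemma 3.7(b), the image under $\rho$ of $E_k\cap[y_k-h(y_k)/K,y_k+h(y_k)/K]$ has measure at least $c\tau(y_k)$ and lies within $C\tau(y_k)$ of $\rho(y_k)$. For uniformly distributed $\xi'\in[0,1)$, it therefore contains a point

$$t_k=\theta+\theta'2^{s'_k}(j'_k+\xi'),\qquad j_k'\in\mathbb Z,$$

with probability at least $c$. Choose $\xi'$ so that this happens for a set $S''$ of at least $cN$ indices. For the other $k\in S'$, let $t_k$ be the point of this form nearest to $\rho(y_k)$.

We have $|\phi(t_k)-b_k|<\frac12$ on $S''$. Once the integers $s_k',j_k'$ are given, $(t_k)$ lies in a known linear space of dimension at most $Cn/K$, with the three coordinates $\theta,\theta',\theta'\xi'$ for each run.

*Step 4: counting the integers.* Let $k,l$ denote consecutive indices in a run, and put $\Delta_l:=1+K|[y_k,y_l]|_\ell$. By (3.13), $\sum\Delta_l\le CN$.

First specify $\ell_k:=\exp\lfloor\log\ell(y_k)\rfloor$. On $Y$ the function $\log\ell$ is $O(N)$ and has variation at most $|Y|_\ell$. So lemma 3.4(a) allows $e^{CN}$ choices.

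Next, for each factor of $V$, specify its exponent and the numbers

$$\frac{\ell_k}{y_k-a},\qquad\log\Big|\frac{y_l-a}{y_k-a}\Big|,$$

rounded down to multiples of $1/N$. These numbers are $O(N)$ by lemma 3.7(a). As a function of $a$, each is continuous away from the sample points, and either vanishes identically or takes every value at most twice. The whole rounded list thus has at most $CN^3$ possibilities for one factor, and $N^{Cn/K}$ for all the factors together.

These choices determine $\ell_kR(y_k)$ and $K\log|V(y_l)/V(y_k)|$ within $O(1)$. Since $\ell_k/h(y_k)\asymp1+|\ell_kR(y_k)|$, they also determine $\log h(y_k)$ within $O(1)$. Now $\tau=h|U||V|^K/K$. By lemma 3.7(c), $s_l'-s_k'$ is therefore known within $C\Delta_l$, and

$$|j_l'-2^{s_k'-s_l'}j_k'|\le e^{C\Delta_l}.$$

At the start of a run $s'=0$ and $j'=O(1)$. Lemma 3.4(a) leaves $e^{CN}$ choices for the $s_k'$ and $j_k'$.

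Finally, $N^{Cn/K}\le e^{CN}$ for large $n$, because $K^2\ge\log n$. Apply lemma 3.4(b) on each possible $S''$, and add the words counted in step 2. We obtain

$$cB^N\le e^{CN}B^{(1-c)N}\big(B^{CN/A}+B^{Bn+1}\big).$$

Since $n=o(N)$, this is false for large $A$ and $B$ as $n\to\infty$. This completes the proofs of proposition 3.3 and theorem 3.1. ∎

### 3.5 OPEN PROBLEMS

We have not closed the gap of $(\log\log n)^{\alpha/2}$ in (3.2). It comes from narrowing the transitions between dictionary entries, which is unnecessary for approximation in probability.

The lower bounds hold, with the same proof, for smoothness $\alpha\ge1$, but the dictionary is then too large. Do further layers help at all in that range? The case in which $L$ grows with $n$ is also not treated.

## 4 FAILURE OF THE EQUIVALENCE

Theorem 2.1 concerns individual functions. Each of its implications fails for compositions, even when the losing class is allowed extra layers.

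**Theorem 4.1** *Let $0<p<\infty$, $\alpha>0$, $d\ge1$ and $L\ge1$.*

*(a) There is a bounded $f$ with $S_n^2(f)_p=O(n^{-\alpha})$ but $R_n^3(f)_p\ne O(n^{-\alpha})$.*

*(b) There are a bounded $f$ and $\alpha'<\alpha$ with $R_n^2(f)_p=O(n^{-\alpha})$ but $S_n^L(f)_p\ne O(n^{-\alpha'})$.*

For (b) we need a function in which spline layers can find no repetition to exploit.

**Lemma 4.2** *Given $d$ and $L$, there are an integer $q$ and $\theta,\epsilon>0$ with the following property. For every large power of two $M$ there is a piecewise polynomial $G_M\colon[0,1]\to[0,2]$, of degree at most $q$ with $M$ equal pieces, such that for $n\le M^{1+\theta}$ every $\psi\in\mathcal S_n^L$ differs from $\cos(MG_M)$ by more than $\epsilon$ on a set of measure more than $\epsilon$.*

**Proof** Choose $M$ independent polynomials $P_i(u)=u+\sum_{j=1}^qc_ju^j$, with the $c_j$ independent and uniform on $[-1/(2q^2),1/(2q^2)]$. Then $\frac12\le P_i'\le\frac32$ on $[0,1]$.

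A *chart* is a bijection $\gamma\colon[0,1]\to I\subset[0,1]$, with $|I|\ge M^{-1/(2q)}$, whose inverse is a polynomial of degree at most $d^L$ with derivative varying by a factor at most $2^L$ on $I$. Discretizing the endpoints of $I$ and the coefficients of the rescaled inverse gives a uniform $M^{-2}$-net of at most $M^{C_1}$ charts. Here $C_1$ depends only on $d$ and $L$. Fix $q>4C_1+4$. We claim that with positive probability

$$(4.1)\qquad\|\cos(MP_i\circ\gamma)-\cos(MP_j\circ\gamma')\|_{L_2[0,1]}\ge2^{-L-2}$$

for all $i\ne j$ and all charts $\gamma,\gamma'$.

We use van der Corput's estimate $|\int_0^1\exp(i\sum_{j=0}^qa_ju^j)\,du|\le C(\sum_{j\ge1}|a_j|)^{-1/q}$; see [10]. Fix $P_j$ and two charts in the net. Suppose two values $P,\tilde P$ of $P_i$ both make the norm at most $2^{-L-1}$. Then $(\cos MP-\cos M\tilde P)^2$ has mean at most $\frac12$ on $I$. Expanding the square, and applying the estimate to the phases $2MP$, $2M\tilde P$ and $M(P+\tilde P)$, shows that $\cos M(P-\tilde P)$ has mean at least $\frac13$.

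By the estimate again, the coefficients of $P-\tilde P$ are $O(M^{-1}|I|^{-q})=O(M^{-1/2})$. So the norm is at most $2^{-L-1}$ with probability $O(M^{-q/2})$. A union bound over $M^{2+2C_1}$ cases proves (4.1), since passing to arbitrary charts changes the norm by $O(1/M)$.

Put $G_M(x):=P_i(Mx-i+1)$ on the $i$th piece, and $\theta:=1/(8qL)$. Suppose $\psi=g_L\circ\dots\circ g_1$ is within $\epsilon$ of $\cos(MG_M)$ off a *bad set* of measure at most $\epsilon$. We show by induction on $l\le L$ that at least $M/2^{l+1}$ pieces contain an interval $I_i$ such that:

1. $|I_i|\ge cM^{-1-2l\theta}$, and at most a fraction $C\epsilon$ of $I_i$ is bad;
2. on $I_i$ the function $g_l\circ\dots\circ g_1$ is a polynomial of degree at most $d^l$, with derivative varying by a factor at most $2^l$, and it maps $I_i$ onto a dyadic interval $Q_i$.

For $l=0$ use the pieces themselves. An interval satisfying the first condition contains many periods of $\cos(MG_M)$. So if $\epsilon$ is small, $\psi$ cannot be monotone on it, and the case $l=L$ is the desired contradiction.

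For the inductive step, the $Q_i$ are distinct. Otherwise $\psi$ would be the same function in charts on two different pieces, and the norm in (4.1) would be $O(\sqrt\epsilon)$.

Divide each $Q_i$ into $2^r\asymp M^{2\theta}$ equal parts. Call a dyadic interval *branching* if both its halves contain knots of $g_{l+1}$; there are at most $n$ of these. The number of parts of $Q_i$ containing a knot is at most one plus the number of branching intervals in the first $r$ generations of $Q_i$. As the $Q_i$ are distinct, these numbers sum to at most $M+rn$. Hence, for all but $o(M)$ indices, at least half the parts of $Q_i$ contain no knot.

For each such index, choose a part with no knot whose preimage in $I_i$ has bad fraction $O(\epsilon)$. On that part $g_{l+1}$ is a polynomial, and it is nonconstant because $\psi$ cannot be monotone on the preimage. By Markov's inequality for polynomials, $g'_{l+1}$ varies by a factor at most 2 on a subinterval of proportional length. Shrink this by a bounded factor so that its image is dyadic. Its preimage is the new $I_i$. ∎

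**Proof of theorem 4.1** Put $\Omega_j:=(1/(j+1),1/j]$. Both functions are defined on $\Omega_j$ for $j\ge j_0$, with $j_0$ large, and vanish elsewhere.

(a) Apply proposition 3.3 with three layers, $\kappa=\frac12$ and $n_j:=2^{2^j}$. This gives words of lengths $N_j$. Put $m_j:=N_j/\log N_j\asymp2^{-j/2}n_j$. On $\Omega_j$ let $f$ be $m_j^{-\alpha}$ times the step function whose $N_j$ equal steps display the $j$th word. Every $\psi\in\mathcal R^3_{n_j}$ errs by at least $m_j^{-\alpha}/2$ on half of $\Omega_j$. Hence

$$n_j^\alpha R^3_{n_j}(f)_p\ge c\,2^{j\alpha/2}j^{-2/p}\to\infty .$$

Now cut the $j$th word into $O(m_j)$ blocks of length $\lfloor\frac12\log_BN_j\rfloor$, the last possibly shorter. At most $\sqrt{N_j}+1$ of these are distinct. Let an outer step function list the distinct blocks for $j\le i$, with their amplitudes. Let an inner piecewise linear function map each block onto its entry, and the rest of $[0,1]$ to a zero of the outer function. Both have at most $Cm_i$ knots, and the error is at most $Bm_{i+1}^{-\alpha}$. This is $O(n^{-\alpha})$ for $Cm_i\le n<Cm_{i+1}$.

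(b) Choose $\beta$ and $\alpha'$ with $\beta/(1+\theta)<\alpha'<\alpha<\beta$. Put $M_j:=2^j$, and on $\Omega_j$ let $f$ be $M_j^{-\beta}\cos(M_jG_{M_j})$, with the variable rescaled. For $n=\lfloor M_j^{1+\theta}\rfloor$, lemma 4.2 gives $S_n^L(f)_p\ge cj^{-2/p}M_j^{-\beta}$. This is not $O(n^{-\alpha'})$.

For the rational bound, fix $i$ and put $M:=M_i$. Let $G:=4j+G_{M_j}$, rescaled, on $\Omega_j$ for $j_0\le j\le i$, and $G:=0$ elsewhere. Take a smooth $\varphi$ supported in $(-1,3)$ and equal to 1 on $[0,2]$, and put

$$\Phi(t):=\sum_{j=j_0}^iM_j^{-\beta}\varphi(t-4j)\cos(M_j(t-4j)).$$

Then $|f-\Phi\circ G|\le M^{-\beta}$, and $\Phi^{(r)}=O(M^r)$ for each fixed $r$. Since $\beta/\alpha>1$, Jackson's theorem with $r$ large gives a polynomial $\phi$ of degree at most $M^{\beta/\alpha}$ within $O(M^{-\beta})$ of $\Phi$ on $[-1,4i+3]$.

The function $G$ is a sum of $O(M)$ terms $1_{\{x>x_l\}}Q_l(x)$, with polynomials $Q_l$ of degree at most $q$ bounded by $M^C$ on $[0,1]$. Replace each indicator by $\chi(x-x_l)$ from (2.1), with $\eta=M^{-C'}$, $J=\lceil C'\log M\rceil$ and $C'$ large. The result $\rho$ has degree $O(M\log^2M)$.

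Outside the $\eta$-neighbourhoods of the knots, $\rho$ is within $M^{-1-\beta}$ of $G$. Inside one of them it is equally close to a convex combination of the two adjacent polynomial pieces. So $\rho$ takes values in $[-1,4i+3]$, and $\|f-\phi\circ\rho\|_p=O(M^{-\beta})$. Both degrees are $O(M^{\beta/\alpha})$, whence $R_n^2(f)_p=O(n^{-\alpha})$. ∎

## 5 CONCLUSIONS AND FURTHER WORK

Rational functions and splines cease to be interchangeable once they are composed. A spline can jump to a distant dictionary entry at the cost of one knot, while a rational function must pay for the length of the jump in degree or in depth. In the other direction, a rational layer can reproduce many different local shapes so accurately that no fixed number of spline layers of fixed degree keeps pace.

It would be of interest to find the largest possible loss of exponent in theorem 4.1(b) as a function of $d$ and $L$, and to learn whether any power of $n$ can be lost in the direction of theorem 4.1(a).
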